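# On the Worst-Case Ambiguity of Vectorized 2D Phase Retrieval with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kogan, Eldar and Oron showed that the 2D autocorrelation of a real $N\times N$ image is equivalent to the 1D autocorrelation of its vectorization together with $(N-1)^2$ constraints. They also showed that one of these constraints suffices for almost all images. We study how much of this saving remains when all images must be handled, allowing any $k$ fixed linear functions of the 2D autocorrelation as constraints. We first prove that for every $k<(N-1)^2$ the reduced problem confuses two positive images, each of which is determined by its full Fourier magnitude up to trivial ambiguities. We then count the different Fourier magnitudes that can fit the reduced data. For $1\le k<(N-1)^2$, every choice of constraints leaves at least $2^{cN^2/(N+k)}$ of them for some real image, while almost every choice leaves at most $N^{CN^2/k}$ for all real images. For $k\ge N$ the exponents agree up to a logarithmic factor.

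## I. Introduction

Detectors in crystallography, optics and astronomy record the magnitude of a Fourier transform and lose its phase [1], [2]. Whether the signal can still be identified depends on its dimension. A 1D signal generally shares its Fourier magnitude with exponentially many others, obtained by reflecting zeros of its z-transform [3]. In 2D the z-transform is almost always irreducible, and then only trivial ambiguities remain [4]–[6].

Kogan, Eldar and Oron [7] connected the two cases. They wrote the 2D problem for a real $N\times N$ image as a 1D problem for its vectorization with $(N-1)^2$ additional constraints, each an entry of the 2D autocorrelation. They then proved that one particular constraint gives uniqueness for almost all images. Vectorization is also used in [8], where cross-correlations are measured as well. Earlier, Miao, Sayre and Chapman [9] argued, by counting equations, that one needs fewer intensity samples than it takes to compute the autocorrelation.

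These results leave open what happens on the exceptional set. The closest negative result we know is due to Beinert and Plonka [10]. In 1D, the modulus of one sample gives uniqueness almost always, but even the moduli of all samples do not give it always. For images, the number $(N-1)^2$ in [7] comes from treating the autocorrelation as an arbitrary symmetric array. This does not show that so many linear constraints are needed, because autocorrelations form a set of much smaller dimension. Indeed, for $N\times N\times N$ arrays the same count gives about $3N^3$ constraints, whereas $N^3$ suffice (Section IV-B).

In this work we consider real images and noiseless data, and allow any $k$ constraints that are linear in the 2D autocorrelation and fixed in advance. This covers the entries used in [7], their linear combinations, and intensity samples at arbitrary frequencies. We show that $(N-1)^2$ is exactly the number needed to determine the autocorrelation of every image, even among positive images with irreducible z-transform. The same proof shows that the minimal number of intensity samples for this task is exactly $2N^2-2N+1$, wherever the samples are placed.

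We then quantify the failure below this threshold. For $N\le k<(N-1)^2$, the best choice of constraints leaves between $2^{cN^2/k}$ and $N^{CN^2/k}$ candidate autocorrelations in the worst case. For the single constraint of [7] and even $N$, at least $2^{N^2/2-4N}$ candidates can remain.

Section II sets up the problem. Section III proves the exact threshold, and Section IV bounds the number of candidates. A counting result used for the upper bound is proved in the Appendix.

## II. Phase Retrieval with Additional Constraints

### A. Images and Autocorrelations

Throughout, $N\ge2$ and logarithms are to base 2. An *image* is a real $N\times N$ matrix, identified with the polynomial
$$X(z,w)=\sum_{m,n=0}^{N-1}X_{mn}z^mw^n .$$
Its row-wise vectorization is $x(w)=X(w^N,w)$. Note that any polynomial of degree less than $N$ in $w$ is determined by its restriction to $z=w^N$.

For a Laurent polynomial $P$, let $\widetilde P$ be obtained by inverting all its variables. The 2D and 1D autocorrelations are
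$$R_X=X\widetilde X,\qquad r_X=x\widetilde x=R_X(w^N,w). \tag{1}$$
We write $R_X[i,j]$ for the coefficient of $z^iw^j$. On $|z|=|w|=1$ the polynomial $R_X$ is the Fourier intensity of $X$. It lies in the space $\mathcal W$ of real Laurent polynomials $F=\widetilde F$ with exponents $|i|,|j|<N$, and
$$\dim\mathcal W=2N^2-2N+1=N^2+(N-1)^2. \tag{2}$$
By (1), knowing $r_X$ amounts to knowing $N^2$ linear functions of $R_X$.

Let $X^*=(zw)^{N-1}\widetilde X$ be the image rotated by $180^\circ$. Suppose that $X$ is irreducible and has no zero pixel. If $R_Y=R_X$, then $X$ divides $YY^*$, and hence divides $Y$ or $Y^*$. Comparing degrees and norms gives $Y=\pm X$ or $Y=\pm X^*$. Such an image is therefore determined by its Fourier magnitude up to trivial ambiguities.

### B. The Reduced Problem

A choice of $k$ constraints is a linear map $\mathcal L:\mathcal W\to\mathbb R^k$. The reduced problem is
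$$\text{find } Y\quad\text{subject to}\quad r_Y=r_X,\quad \mathcal LR_Y=\mathcal LR_X. \tag{3}$$
It has finitely many solutions, even without the second condition. Indeed, for $X\neq0$ the vectorization of $Y$ divides $w^{N^2-1}r_X$, and its norm is fixed.

To separate the ambiguity created by the reduction from that of 2D phase retrieval itself, we count solutions with different Fourier magnitudes. Define
$$\mathcal R(X)=\{R_Y: Y\text{ solves (3)}\},\qquad M(\mathcal L)=\max_X|\mathcal R(X)|,\qquad M_k=\min_{\mathcal L}M(\mathcal L).$$
The reduction loses no information exactly when $M(\mathcal L)=1$.

By [7, Theorem 2], this holds when $\mathcal L$ lists the $(N-1)^2$ entries $R[i,j]$ with $i>0>j$. By [7, Theorem 3], the single entry $R[N-1,1-N]$ gives $|\mathcal R(X)|=1$ for almost all $X$. This leaves two questions:

1. Can $M_k=1$ hold for some $k<(N-1)^2$?
2. How large is $M_k$ when $k$ is smaller than this?

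## III. Compressing the Constraints

### A. Differences of Autocorrelations

A linear measurement loses no information if its kernel contains no nonzero difference of two autocorrelations. We show that every element of $\mathcal W$ is such a difference.

The proof uses two classical ideas. A homogeneous map with a regular zero is onto, and smoothing the crossings of a reducible curve joins its components. The regular zero is supplied by a separable image and its mirror image.

**Proposition 1.** *For every nonzero $F\in\mathcal W$ there are images $X,Y$ with strictly positive pixels, both irreducible over $\mathbb C$, such that $R_X-R_Y=F$.*

*Proof.* Choose distinct $\alpha_1,\dots,\alpha_{N-1}\in(-1,0)$ and distinct $\beta_1,\dots,\beta_{N-1}\in(-1,0)$ with
$$F(\alpha_i,\beta_j)\ne0,\qquad F(\alpha_i,\beta_j^{-1})\neq0\qquad\text{for all }i,j. \tag{4}$$
Almost every choice works, since $F\ne0$. Put
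$$u(z)=\prod_i(z-\alpha_i),\qquad v(w)=\prod_j(w-\beta_j),$$
and let $u^*=z^{N-1}\widetilde u$ and $v^*=w^{N-1}\widetilde v$. The images $X_0=uv$ and $Y_0=uv^*$ are strictly positive and have the same autocorrelation.

Thus $\Psi(X,Y)=R_X-R_Y$ vanishes at $(X_0,Y_0)$. Its derivative there is
$$D\Psi(P,Q)=P\widetilde X_0+\widetilde PX_0-Q\widetilde Y_0-\widetilde QY_0. \tag{5}$$

We claim that $D\Psi$ maps onto $\mathcal W$. Let $\mathcal P$ denote the real univariate polynomials of degree less than $N$. Set $\mathcal U_+=\widetilde u\,\mathcal P$ and $\mathcal U_-=u\,\widetilde{\mathcal P}$, and define $\mathcal V_\pm$ from $v$ in the same way. Since $u$ and $u^*$ are coprime of degree $N-1$, the space
$$\mathcal U_++\mathcal U_-=z^{1-N}(u^*\mathcal P+u\mathcal P)$$
has dimension $2N-1$. It therefore consists of all Laurent polynomials in $z$ with exponents $|i|<N$. The same holds for $\mathcal V_++\mathcal V_-$ in $w$.

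Taken separately, the four terms of (5) range over
$$\mathcal U_+\otimes\mathcal V_+,\qquad \mathcal U_-\otimes\mathcal V_-,\qquad \mathcal U_+\otimes\mathcal V_-,\qquad \mathcal U_-\otimes\mathcal V_+ .$$
Hence every $G\in\mathcal W$ can be written as
$$G=P_1\widetilde X_0+\widetilde P_2X_0-Q_1\widetilde Y_0-\widetilde Q_2Y_0$$
with images $P_1,P_2,Q_1,Q_2$. Averaging $G$ with $\widetilde G=G$ gives $G=D\Psi\big(\tfrac{P_1+P_2}2,\tfrac{Q_1+Q_2}2\big)$, which proves the claim.

The implicit function theorem now gives curves
$$X_\epsilon=X_0+\epsilon P+O(\epsilon^2),\qquad Y_\epsilon=Y_0+\epsilon Q+O(\epsilon^2)$$
with $\Psi(X_\epsilon,Y_\epsilon)=\epsilon F$ and $D\Psi(P,Q)=F$. For small $\epsilon>0$, the images $X_\epsilon/\sqrt\epsilon$ and $Y_\epsilon/\sqrt\epsilon$ are positive and their autocorrelations differ by $F$.

It remains to prove irreducibility. At $(\alpha_i,\beta_j)$ the polynomials $X_0,Y_0,\widetilde Y_0$ vanish. At $(\alpha_i,\beta_j^{-1})$ the polynomials $X_0,Y_0,\widetilde X_0$ vanish. So (4) and (5) imply
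$$P(\alpha_i,\beta_j)\ne0,\qquad Q(\alpha_i,\beta_j^{-1})\ne0. \tag{6}$$

Suppose that $X_\epsilon=G_\epsilon H_\epsilon$ with nonconstant complex factors, along a sequence $\epsilon\to0$. Normalize $\|G_\epsilon\|=1$. Then $H_\epsilon$ is bounded, so we may assume that $G_\epsilon\to G_0$ and $H_\epsilon\to H_0$, with $G_0H_0=uv$. Neither degree drops in the limit, because $uv$ has the maximal total degree $2N-2$.

The linear factors of $uv$ are thus divided into two nonempty groups. Some $z-\alpha_i$ and some $w-\beta_j$ must lie in different groups. At $p_0=(\alpha_i,\beta_j)$ the polynomials $G_0,H_0$ then vanish with independent gradients. Consequently $G_\epsilon,H_\epsilon$ have a common zero $p_\epsilon\to p_0$, at which both $X_\epsilon$ and $\nabla X_\epsilon$ vanish.

It follows that $\nabla X_0(p_\epsilon)=O(\epsilon)$. Since $p_0$ is a nondegenerate critical point of $X_0$, we obtain $p_\epsilon-p_0=O(\epsilon)$ and $X_0(p_\epsilon)=O(\epsilon^2)$. Therefore
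$$0=X_\epsilon(p_\epsilon)=\epsilon P(p_0)+O(\epsilon^2),$$
which contradicts (6). The argument for $Y_\epsilon$ is the same, with $v^*$ and $Q$ in place of $v$ and $P$. ∎

Applying Proposition 1 to a nonzero element of the kernel of the measurements, and using (2), answers the first question.

**Theorem 2.** *Consider any collection of fewer than $2N^2-2N+1$ real linear functions on $\mathcal W$, for example intensity samples at arbitrary frequencies. There are strictly positive irreducible images $X,Y$ with $R_X\ne R_Y$ such that all these functions agree on $R_X$ and $R_Y$.*

*In particular, for every $\mathcal L$ with $k<(N-1)^2$, there is such a pair with $r_X=r_Y$ and $\mathcal LR_X=\mathcal LR_Y$. Hence $M_k=1$ if and only if $k\ge(N-1)^2$.*

The sample count is attained by the $(2N-1)\times(2N-1)$ DFT once opposite frequencies are identified. By Section II-A, both images in Theorem 2 are recoverable from their full Fourier magnitude up to trivial ambiguities.

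The proof also applies to complex images. We include conjugation of the coefficients in $\widetilde P$, keep $u$ and $v$ real, and drop the positivity claim. The space $\mathcal W$ then has real dimension $(2N-1)^2$, so that many intensity samples are necessary.

### B. An Example

Let $N=3$ and
$$X=\begin{pmatrix}2&5&3\\3&4&6\\6&5&2\end{pmatrix},\qquad Y=\begin{pmatrix}4&4&3\\3&5&6\\6&4&1\end{pmatrix}.$$
Their vectorizations are $(1+2w)a(w)$ and $(2+w)a(w)$, where $a$ has coefficients $(2,1,1,1,2,2,2,1)$. Hence $r_X=r_Y$. The four constraints of [7] take the following values.

| | $R[1,-1]$ | $R[1,-2]$ | $R[2,-2]$ | $R[2,-1]$ |
|---|---|---|---|---|
| $X$ | 81 | 45 | 18 | 45 |
| $Y$ | 81 | 45 | 18 | 36 |

Three of the four agree, including the entry $R[2,-2]$ that suffices for almost all images.

## IV. Residual Ambiguity

Theorem 2 leaves open the possibility that a few well-chosen constraints always produce a short list of candidates. The next theorem rules this out.

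**Theorem 3.** *Let $k\ge1$ and $h=\lfloor N/6\rfloor$. Every linear map $\mathcal L:\mathcal W\to\mathbb R^k$ satisfies*
$$\log M(\mathcal L)\ \ge\ \min\{2h,\ h^2/k\}-3. \tag{7}$$
*Almost every such map satisfies*
$$\log M(\mathcal L)\ \le\ \left(3N^2/k+6\right)\log(4N). \tag{8}$$

For $1\le k<(N-1)^2$, Theorem 2 also gives $\log M_k\ge1$. In this range there are therefore absolute constants $c,C>0$ with
$$c\,\frac{N^2}{N+k}\ \le\ \log M_k\ \le\ C\,\frac{N^2}{k}\log N. \tag{9}$$
For example, if $k=\lceil N^\alpha\rceil$ with fixed $1\le\alpha<2$, then $\log M_k=N^{2-\alpha+o(1)}$. A list of polynomial size requires $k=\Omega(N^2/\log N)$, and it is achieved once $k$ is a fixed positive fraction of $N^2$.

The images constructed for (7) are real. We do not claim that they are positive or irreducible.

### A. Proof of the Lower Bound

The idea is to convolve the vectorized image with a filter whose taps are about half a row apart. Reflecting zeros of the filter preserves the 1D autocorrelation and moves the 2D autocorrelation only within a space of small dimension. We then choose the image so that $\mathcal L$ vanishes on this space.

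Put $q=\min\{2h,\lceil h^2/k\rceil-2\}$. It suffices to prove $M(\mathcal L)\ge2^{q-1}$, and we may assume $q\ge1$. Note that
$$(q+1)k<h^2. \tag{10}$$

*Step 1: Half-row coordinates.* Let $t=\lceil N/2\rceil$ and $\delta=2t-N\in\{0,1\}$. Introduce a variable $\zeta$ by $z=\zeta^2w^{-\delta}$. This embeds the Laurent polynomials in $(z,w)$ into those in $(\zeta,w)$, and it commutes with $P\mapsto\widetilde P$. Extend $\mathcal L$ linearly, in any way, to all real Laurent polynomials in $(\zeta,w)$. Write $U^-(\zeta,w)=U(-\zeta,w)$.

Let $U=U_0(\zeta^2,w)+\zeta U_1(\zeta^2,w)$ be a real polynomial with $\deg_\zeta U<4h$ and $\deg_wU<h$. Define
$$Y_U(z,w)=U_0(zw^\delta,w)+w^tU_1(zw^\delta,w).$$
Its degree in $z$ is less than $2h$, and its degree in $w$ is at most $3h+t-2<N$. So $Y_U$ is an image. Its vectorization is
$$Y_U(w^N,w)=U(w^t,w). \tag{11}$$

With $\theta=w^t/\zeta$ we have $2Y_U=(1+\theta)U+(1-\theta)U^-$. Multiplying out gives
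$$R_{Y_U}=\frac{2+\theta+\theta^{-1}}4\,U\widetilde U+\frac{2-\theta-\theta^{-1}}4\,(U\widetilde U)^-+T(\Phi(U)), \tag{12}$$
where
$$\Phi(U)=U\,\widetilde U^-,\qquad T(G)=\tfrac14(\theta-\theta^{-1})(G-G^-).$$
The map $\Phi$ is multiplicative, and $T$ is linear.

*Step 2: Reflecting zeros.* Let $\mathcal A$ be the space of real polynomials with $\deg_\zeta<2h$ and $\deg_w<h$. It has dimension $2h^2$. For $A\in\mathcal A$, real numbers $\gamma_1,\dots,\gamma_q$ and $S\subseteq\{1,\dots,q\}$, put
$$b_S(\zeta)=\prod_{i\notin S}(1+\gamma_i\zeta)\prod_{i\in S}(\gamma_i+\zeta),\qquad Y_S=Y_{Ab_S}.$$
These are images because $q\le2h$.

The product $b_S\widetilde b_S$ does not depend on $S$. By (11), all the $Y_S$ have the same 1D autocorrelation. By (12),
$$R_{Y_S}=R^\circ+T\big(\Phi(A)\Phi(b_S)\big), \tag{13}$$
with $R^\circ$ independent of $S$.

Writing $\tau=\zeta-\zeta^{-1}$, we have
$$\Phi(1+\gamma\zeta)=\gamma\tau+1-\gamma^2,\qquad \Phi(\gamma+\zeta)=\gamma\tau-1+\gamma^2. \tag{14}$$
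Thus $\Phi(b_S)$ is a polynomial in $\tau$ of degree at most $q$. Whatever the $\gamma_i$ are, the vector $\mathcal LR_{Y_S}$ is independent of $S$ provided that
$$\mathcal L\,T\big(\tau^j\Phi(A)\big)=0,\qquad j=0,\dots,q. \tag{15}$$

*Step 3: A nonzero real solution of (15).* These are real quadratic equations, so counting unknowns does not by itself give a solution. We show that they are the imaginary parts of complex quadratic equations.

Let $\mu=\zeta^{2h-1}w^{h-1}$, and define $J:\mathcal A\to\mathcal A$ by $JA=\mu\widetilde A^-$. Since $2h-1$ is odd, $\mu\widetilde\mu^-=-1$, and so $J^2A=-A$. It follows that
$$\mathcal Z=\{A+\mathrm i\,JA:\ A\in\mathcal A\}$$
is closed under multiplication by $\mathrm i=\sqrt{-1}$. It is therefore a complex vector space of dimension $h^2$.

Extend $\mathcal L$ and $T$ complex-linearly, and consider
$$\mathcal L\,T\big(\tau^j\mu^{-1}Z^2\big)=0,\qquad j=0,\dots,q,\quad Z\in\mathcal Z. \tag{16}$$
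By (10), this system has fewer homogeneous equations than complex unknowns. Hence it has a nonzero solution $Z=A+\mathrm iJA$. The coefficientwise imaginary part of $\mu^{-1}Z^2$ is $2\mu^{-1}A\,JA=2\Phi(A)$. Taking imaginary parts in (16) gives (15) with $A\neq0$. Fix this $A$.

*Step 4: Counting autocorrelations.* Since $\Phi(A)\ne0$, there are nonzero reals $\zeta_0,w_0$ such that
$$\tau_0=\zeta_0-\zeta_0^{-1}\neq0,\qquad c_+=\Phi(A)(\zeta_0,w_0)\ne0 .$$
Put $c_-=\Phi(A)(-\zeta_0,w_0)$ and $\phi_S=\Phi(b_S)(\zeta_0)$.

At $\tau=\tau_0$, the ratio of the two expressions in (14) is a rational function of $\gamma$. It equals $-1$ at $\gamma=0$ and $1$ at $\gamma=1$, so it is not constant. We can therefore choose $\gamma_1,\dots,\gamma_q$ successively, avoiding finitely many values each time, so that the $2^q$ numbers $\phi_S$ are nonzero and distinct.

The number
$$\kappa=\Phi(b_S)(\zeta_0)\,\Phi(b_S)(-\zeta_0)=(b_S\widetilde b_S)(\zeta_0)\,(b_S\widetilde b_S)(-\zeta_0)$$
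does not depend on $S$. Let $G_S=\Phi(A)\Phi(b_S)$. By (13), $R_{Y_S}$ determines $G_S-G_S^-$, and hence its value
$$c_+\phi_S-c_-\kappa/\phi_S$$
at $(\zeta_0,w_0)$. Since $c_+\ne0$, each such value arises from at most two numbers $\phi_S$.

The images $Y_S$ thus have at least $2^{q-1}$ different autocorrelations, and they all solve the same problem (3). This proves (7). ∎

### B. Proof of the Upper Bound

We first show that, for almost every $\mathcal L$, all the sets $\mathcal R(X)$ have affine dimension less than $N^2/k$. The argument is a dimension count of the kind used in [11].

Let $s=\lceil N^2/k\rceil$. Consider the tuples $(Y_0,\dots,Y_s)$ of unit-norm images that have a common 1D autocorrelation and affinely independent 2D autocorrelations. They form a semialgebraic set. Each $Y_0$ belongs to finitely many tuples, so this set has dimension at most $N^2-1$.

For a fixed tuple, the maps $\mathcal L$ with $\mathcal LR_{Y_0}=\dots=\mathcal LR_{Y_s}$ form a subspace of codimension $sk\ge N^2$. The union of these subspaces is therefore semialgebraic of positive codimension, and has measure zero. Fix $\mathcal L$ outside it. By scaling, every $\mathcal R(X)$ has affine dimension at most $s-1<N^2/k$.

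This step uses only the finiteness of the 1D ambiguities. For $N\times N\times N$ arrays it shows that almost any $N^3$ linear constraints determine the autocorrelation, as stated in the Introduction.

It remains to count the autocorrelations in an affine space of given dimension. Call a polynomial in $\mathbb C[z,w]$ *split* if it is a product of two polynomials, each of degree less than $N$ in $w$. The following result is proved in the Appendix.

**Proposition 4.** *Let $\mathcal E$ be a complex affine space of dimension $s$, consisting of polynomials of degree at most $2N-2$ in each of $z$ and $w$. Suppose that all its members have the same nonzero restriction to $z=w^N$. Then at most $(4N)^{3s+6}$ of them are split.*

For $X\neq0$, let $\mathcal E$ be the complex affine hull of $(zw)^{N-1}\mathcal R(X)$. It has dimension less than $N^2/k$, and all its members restrict to $w^{N^2-1}r_X$. Each $(zw)^{N-1}R_Y=YY^*$ is split. Proposition 4 now gives (8), the case $X=0$ being trivial. ∎

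### C. An Example: Single Entries

When the constraints are individual entries, as in [7], the lower bound continues to grow for small $k$. The example uses the known fact that a signal with equispaced support inherits all the ambiguities of a shorter signal [2, Sec. 3.2.2].

**Proposition 5.** *If $\mathcal L$ consists of $k\ge1$ entries $R[i,j]$, then*
$$\log M(\mathcal L)\ \ge\ \frac{N^2}{4k\log N}-4N .$$
*If $N$ is even and $\mathcal L$ is the single entry $R[N-1,1-N]$, then $\log M(\mathcal L)\ge N^2/2-4N$.*

*Proof.* The entry $R[0,0]$ is determined by the 1D autocorrelation and may be ignored. Every other entry $R[i,j]$ is a sum of products of samples of the vectorization at lag $|iN+j|$, and this lag lies between $1$ and $N^2-1$.

Suppose that a positive integer $p$ divides none of the chosen lags. Take $q=\lfloor(N^2-1)/p\rfloor$ and distinct $\gamma_1,\dots,\gamma_q\in(0,1)$. Consider the $2^q$ images with vectorizations $b_S(w^p)$. They are pairwise non-proportional and have a common 1D autocorrelation, and all the chosen entries vanish for them.

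An image with autocorrelation $R$ divides $(zw)^{N-1}R$. This polynomial has total degree at most $4N-4$, and hence at most $2^{4N-4}$ divisors up to scalars. Therefore
$$\log M(\mathcal L)\ge q-4N+4\ge N^2/p-4N.$$

For the second claim the lag is $(N-1)^2$, which is odd, so we take $p=2$.

For the first claim, let $K=\lfloor4k\log N\rfloor$. We use the inequality $\operatorname{lcm}(1,\dots,K)\ge2^{K-1}$, which follows from [12] for $K\ge9$ and is checked directly for smaller $K$. The product of the chosen lags is less than $N^{2k}\le2^{K-1}$. So some $p\le K$ divides none of them. ∎

## V. Conclusion

One constraint suffices in [7] for almost all images. If the autocorrelation must be determined for all images by fixed linear constraints, none of the $(N-1)^2$ constraints can be saved, even for positive irreducible images. For real images and $N\le k<(N-1)^2$, the logarithm of the smallest worst-case number of candidates is $N^2/k$ up to a factor of order $\log N$.

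Two gaps remain in (9). We do not know whether the logarithmic factor is necessary. For $k$ much smaller than $N$, our lower bound for general linear constraints stays at $2^{cN}$ and does not match the upper bound.

## Appendix

Here we prove Proposition 4. Bounds on the number of reducible members of a pencil of curves are classical when the general member is irreducible [13]. We cannot assume irreducibility, and repeated factors may occur. We therefore partition $\mathcal E$ by subresultants, as is done in cylindrical decomposition [14].

We use three standard facts.

1. For each $e\ge1$ there are polynomials $\sigma_{e,0},\dots,\sigma_{e,e-1}$, of degree at most $2e-1$ in the coefficients of a univariate polynomial $f$, with the following property. If $\deg f=e$, then $\deg\gcd(f,f')$ is the least $j$ with $\sigma_{e,j}(f)\neq0$. These are the principal subresultant coefficients of $f$ and $f'$ [14, Ch. 4].
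2. A subset of $\mathbb C^s$ defined by any number of equations of degree at most $D\ge1$ has at most $D^s$ isolated points. This follows from the Bézout inequality [15].
3. An irreducible complex algebraic curve remains connected after finitely many points are removed.

*Step 1: There are finitely many split members.* Let $\rho$ be the common restriction, and let $F=PQ$ be split. Then $P(w^N,w)\,Q(w^N,w)=\rho$, and these restrictions determine $P$ and $Q$. Up to reciprocal scalars, $\rho$ has finitely many factorizations. So there are finitely many such $F$.

*Step 2: A partition of $\mathcal E$.* Put $d=2N-2$. At most one member of $\mathcal E$ is independent of $w$, and we set it aside. To every other member $F$ we attach four integers.

Let $e=\deg_wF$, and let $a(z)$ be the coefficient of $w^e$. Let $g$ be the least $j$ for which $\sigma_{e,j}(F(z,\cdot))$ is not identically zero in $z$. Define
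$$\Delta_F(z)=a(z)\,\sigma_{e,g}(F(z,\cdot)),\qquad e'=\deg\Delta_F,\qquad g'=\deg\gcd(\Delta_F,\Delta_F').$$
The polynomial $\Delta_F$ has $e'-g'$ distinct zeros. For every other value of $z$, the polynomial $F(z,\cdot)$ has degree $e$ and exactly $e-g$ distinct zeros.

Since $0\le g<e\le d$ and $0\le g'\le e'\le2d^2$, the four integers divide these members into at most $9d^6$ classes. Each class $\Sigma$ is a relatively open subset of the algebraic set $V_\Sigma\subseteq\mathcal E$ on which the following quantities vanish:

- the coefficients of $w^j$ in $F$, for $j>e$;
- all coefficients of $\sigma_{e,j}(F(z,\cdot))$, for $j<g$;
- the coefficients of $z^i$ in $\Delta_F$, for $i>e'$;
- the numbers $\sigma_{e',j}(\Delta_F)$, for $j<g'$.

The coefficients of $\Delta_F$ have degree at most $2d$ in the coordinates of $\mathcal E$. So all these equations have degree at most $4d^2\cdot2d=8d^3$.

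*Step 3: Splitting is an open condition within a class.* Let $F_0\in\Sigma$ be split. Surround the distinct zeros of $\Delta_{F_0}$ by small open discs with disjoint closures. Let $\Omega$ be a large closed disc, containing these closures in its interior, with the small discs removed.

Let $F\in\Sigma$ be close to $F_0$. The polynomials $\Delta_F$ and $\Delta_{F_0}$ have the same degree and the same number of distinct zeros. Hence $\Delta_F$ has exactly one distinct zero in each small disc and none elsewhere. In particular, $\Omega$ is a deformation retract of $\{z:\Delta_F(z)\ne0\}$.

Over $\{z:\Delta_F(z)\ne0\}$, the distinct zeros of $F(z,\cdot)$ form a covering with $e-g$ sheets and locally constant multiplicities. By fact 3, its connected components correspond to the irreducible factors of $F$ that involve $w$. The number of sheets of a component is the $w$-degree of the factor. Its multiplicity is the exponent of that factor in $F$.

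On the compact set $\Omega$, the distinct zeros of $F_0(z,\cdot)$ are bounded and uniformly separated. By Rouché's theorem, a zero of multiplicity $\nu$ has exactly $\nu$ zeros of $F(z,\cdot)$ near it, uniformly for $z\in\Omega$. These $\nu$ zeros coincide, because $F(z,\cdot)$ also has only $e-g$ distinct zeros. Matching nearby zeros therefore gives an isomorphism of the two coverings over $\Omega$ that preserves multiplicities.

It follows that the irreducible factors of $F$ and of $F_0$ that involve $w$ have the same $w$-degrees and exponents. Grouping the factors of $F$ as in a splitting of $F_0$ shows that $F$ is split.

*Step 4: Counting.* By Steps 1 and 3, every split member of $\Sigma$ is isolated in $\Sigma$, and hence in $V_\Sigma$. By fact 2, the number of split members of $\mathcal E$ is at most
$$1+9d^6(8d^3)^s\le(2d)^{3s+6}\le(4N)^{3s+6}.\qquad∎$$

## References

[1] Y. Shechtman, Y. C. Eldar, O. Cohen, H. N. Chapman, J. Miao, and M. Segev, "Phase retrieval with application to optical imaging: A contemporary overview," *IEEE Signal Process. Mag.*, vol. 32, no. 3, pp. 87–109, 2015.

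[2] T. Bendory, R. Beinert, and Y. C. Eldar, "Fourier phase retrieval: Uniqueness and algorithms," arXiv:1705.09590, 2017.

[3] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *J. Fourier Anal. Appl.*, vol. 21, no. 6, pp. 1169–1198, 2015.

[4] Y. M. Bruck and L. G. Sodin, "On the ambiguity of the image reconstruction problem," *Opt. Commun.*, vol. 30, no. 3, pp. 304–308, 1979.

[5] M. H. Hayes, "The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, no. 2, pp. 140–154, 1982.

[6] M. H. Hayes and J. H. McClellan, "Reducible polynomials in more than one variable," *Proc. IEEE*, vol. 70, no. 2, pp. 197–198, 1982.

[7] D. Kogan, Y. C. Eldar, and D. Oron, "On the 2D phase retrieval problem," *IEEE Trans. Signal Process.*, vol. 65, no. 4, pp. 1058–1067, 2017; arXiv:1605.08487.

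[8] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," arXiv:1610.02620, 2016.

[9] J. Miao, D. Sayre, and H. N. Chapman, "Phase retrieval from the magnitude of the Fourier transforms of nonperiodic objects," *J. Opt. Soc. Am. A*, vol. 15, no. 6, pp. 1662–1669, 1998.

[10] R. Beinert and G. Plonka, "Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain," arXiv:1604.04493, 2016.

[11] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, no. 3, pp. 345–356, 2006.

[12] M. Nair, "On Chebyshev-type inequalities for primes," *Amer. Math. Monthly*, vol. 89, no. 2, pp. 126–129, 1982.

[13] W. Ruppert, "Reduzibilität ebener Kurven," *J. Reine Angew. Math.*, vol. 369, pp. 167–191, 1986.

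[14] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[15] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, no. 3, pp. 239–277, 1983.
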